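\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Rl}{R_{\mathrm{loc}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Comparison of Models in Wasserstein Statistics:\\ The Optimal Rate of Robust Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher information decides when one regular statistical model can simulate another.
We solve the corresponding problem in Wasserstein statistics, where the simulation must not increase the Wasserstein covariance of any statistic.
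For two regular models on Euclidean spaces, with a tail condition on the target, we find the largest number of target observations that can be produced per source observation, with vanishing total variation error over a compact parameter set.
This rate is the smaller of a local term and a global term.
The local term compares all the information matrices that interpolate between Fisher and Wasserstein information.
The global term is given by a Lipschitz extension constant between Wasserstein spaces.
Neither the intermediate matrices nor the global term can be omitted.
For elliptically symmetric deformation models, a waveform can be converted to the Gaussian one without loss if and only if its kurtosis is at most that of the Gaussian.
\end{abstract}

\section{Introduction}

We study when observations from one statistical model can be turned into observations from another without amplifying the noise in them.
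Let $p_\theta$ and $q_\theta$ be two models with a common unknown parameter.
Given $n$ independent observations from $p_\theta$, we want to produce data that are asymptotically indistinguishable from $N$ independent observations from $q_\theta$.

This way of comparing models is due to Blackwell \cite{Bl} and Le Cam \cite{LC}.
It treats all decision problems at once, since any procedure for the second model can be applied to the converted data.
It also gives Fisher information an operational meaning: a regular model is locally a Gaussian shift, and Gaussian shifts are ordered by their Fisher information \cite{HT}.
The metric of the sample space plays no role in this theory, so a conversion may react violently to a small measurement error.

Wasserstein statistics takes the metric into account.
Li and Zhao \cite{LZ} introduced the Wasserstein covariance $\E|\nabla\psi|^2$ of a statistic $\psi$ and bounded it from below using the Wasserstein information matrix.
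Amari and Matsuda \cite{AM} showed that it measures robustness against additive noise.
They also studied the affine deformation model
\begin{equation}\label{affine}
p(x,\theta)=|\Lambda|\,f(\Lambda(x-\bm\mu)),\qquad \theta=(\bm\mu,\Lambda),
\end{equation}
and found that its Wasserstein scores are the same for all spherically symmetric waveforms $f$.
They asked for a theory that covers general models, and problems such as testing and classification.
Attainment of the Wasserstein--Cram\'er--Rao bound has since been studied in \cite{NM,GJS}.
The closest work to ours is that of Jaffe, Yang, Garc\'ia Trillos and Sen \cite{JYGS}.
They described the tradeoff between variance and Wasserstein covariance by information matrices $G(\theta,t)$, $0\le t\le1$, which come from the Hellinger--Kantorovich metrics of \cite{CPSV,KMV,LMS}.
These results concern estimation within one model.

Here we compare models.
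We call a Markov kernel stable if it does not increase Wasserstein covariance, and we let $R$ be the best asymptotic ratio $N/n$ that stable kernels achieve.
Our main result (Theorem~\ref{main}) is the formula
\begin{equation}\label{rate}
R=\min\{\Rl,\;L^{-2}\},\qquad
\Rl=\inf_{\theta\in\Theta}\ \inf_{0\le t\le1}\ \inf_{u\ne0}\ \frac{u^\top G_p(\theta,t)u}{u^\top G_q(\theta,t)u}.
\end{equation}
Here $L$ is the infimum of the Lipschitz constants of maps between the two Wasserstein spaces that send $p_\theta$ to $q_\theta$ for every $\theta\in\Theta$.
The result is global: one kernel serves the whole parameter set, and it is stable at every input, typical or not.

The sections are arranged as follows.
Section~\ref{s2} defines the information matrices, stable channels and the rate.
Section~\ref{s3} proves the upper bound in \eqref{rate}.
Section~\ref{s4} constructs linear maps between tangent spaces that are bounded in the Fisher and Wasserstein norms simultaneously, and integrates them near the source model.
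Section~\ref{s5} extends the resulting map to the whole Wasserstein space.
Section~\ref{s6} turns it into a channel and completes the proof.
Section~\ref{s7} applies the formula to the model \eqref{affine}, and Section~\ref{s8} concludes.
Two lemmas are proved in the appendices.

\section{Information matrices and stable channels}\label{s2}

Let $\PP_d$ be the space of probability measures on $\R^d$ with finite second moments, with the $L^2$-Wasserstein distance $W$.
We write $\mu\varphi=\int\varphi\,d\mu$, and $\|\cdot\|_1$ for the total variation norm.
The space $C_b^1$ consists of bounded functions with bounded continuous gradients.

Consider a smooth positive density $p(x,\theta)$ on $\R^d\times\Theta^\circ$, where $\Theta^\circ\subset\R^m$ is open.
For $0\le t\le1$ define
\begin{equation}\label{G}
u^\top G_p(\theta,t)u=\sup_{\varphi\in C_c^\infty}\left\{2u\cdot\partial_\theta(p_\theta\varphi)-(1-t)\Var_\theta\varphi-t\,p_\theta|\nabla\varphi|^2\right\}.
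\end{equation}
This is the Fisher information at $t=0$, the Wasserstein information at $t=1$, and the Hellinger--Kantorovich information of \cite{JYGS} in between.
We call the model \emph{regular} if $\theta\mapsto p_\theta$ is an injection into $\PP_d$, and $G_p(\theta,0)$ and $G_p(\theta,1)$ are finite, positive definite and continuous.
Then $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$, and the model is locally asymptotically normal \cite[Lemma 7.6, Theorem 7.2]{vdV}.

Fix $\theta$, and let $s_a=\partial_a\log p_\theta$ be the Fisher scores.
Let $V_a$ be the gradients of the Wasserstein scores, that is, the $L^2(p_\theta)$-limits of gradients of $C_c^\infty$ functions that satisfy $\partial_ap_\theta=-\dv(p_\theta V_a)$.
The space $C_c^\infty$ is dense in the weighted Sobolev space $H^1(p_\theta)$.
Let $A$ be the self-adjoint operator of the form $p_\theta|\nabla\varphi|^2$ on the space $L_0^2(p_\theta)$ of centered functions.
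It is nonnegative and injective, and completing the square in \eqref{G} gives
\begin{equation}\label{spec}
G_p(\theta,t)_{ab}=\langle s_a,(1-t+tA)^{-1}s_b\rangle ,
\end{equation}
understood as a quadratic form when $t=1$.
In particular, $G_p(\theta,t)$ is positive definite and continuous in $t\in[0,1]$.
If spectral projections $P$ of $A$ on relatively compact intervals exhaust $(0,\infty)$, then $Ps_a\to s_a$ and $\nabla A^{-1}Ps_a\to V_a$ in $L^2(p_\theta)$.

We next describe Lipschitz maps into a Wasserstein space.
For a function $h$ on a metric space, put $\lip h(x)=\limsup_{x'\to x}|h(x')-h(x)|/\mathrm{dist}(x,x')$.
Let $O$ be an open subset of a Euclidean space or of $\PP_d$.
We say that $K:O\to\PP_{d'}$ has \emph{speed at most $\lambda$} if
\begin{equation}\label{speed}
\lip(K\psi)\le\lambda\,(K|\nabla\psi|^2)^{1/2}\quad\text{on $O$, for all }\psi\in C_b^1 .
\end{equation}
The following is a form of Kuwada's duality \cite{Ku}.

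\begin{lemma}\label{dual}
A $\lambda$-Lipschitz map has speed at most $\lambda$.
A map of speed at most $\lambda$ is $\lambda$-Lipschitz along every geodesic in $O$.
\end{lemma}
\begin{proof}
For an optimal coupling $(Y,Y')$ of $K(x)$ and $K(x')$,
\[
|\E\psi(Y)-\E\psi(Y')|\le W(K(x),K(x'))\Big(\int_0^1\E|\nabla\psi|^2(Y+\tau(Y'-Y))\,d\tau\Big)^{1/2}.
\]
Letting $x'\to x$ gives \eqref{speed}.
Conversely, take a geodesic of length $l$, parametrized by $[0,1]$.
By \eqref{speed} and the Riesz representation theorem, its image solves a continuity equation with kinetic energy at most $\lambda^2l^2$.
Its endpoints are therefore at distance at most $\lambda l$ \cite[Theorem 8.3.1]{AGS}.
\end{proof}

A \emph{stable channel} is a Markov kernel $K$ between Euclidean spaces, with finite second moments, such that
\[
W(K(x),K(x'))\le|x-x'|\quad\text{for all }x,x'.
\]
By Lemma~\ref{dual}, this is equivalent to $(\lip K\psi)^2\le K|\nabla\psi|^2$.
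Thus, for any input density, the statistic $K\psi$ has no larger Wasserstein covariance than $\psi$ has under the output distribution.

From now on, $p$ and $q$ are regular models on $\R^d$ and $\R^{d'}$ with the same $\Theta^\circ$.
We write $r_a,V_a',A'$ for the counterparts of $s_a,V_a,A$ in the model $q$.
We fix $\Theta\subset\Theta^\circ$, a finite union of compact convex sets with nonempty interiors.
A number $\rho>0$ is \emph{achievable} if there are stable channels $K_n$ from $\R^{dn}$ to $\R^{d'N}$, $N=\lfloor\rho n\rfloor$, such that
\begin{equation}\label{ach}
\sup_{\theta\in\Theta}\|K_np_\theta^n-q_\theta^N\|_1\to0,
\end{equation}
where superscripts denote product measures.
The \emph{conversion rate} $R$ is the supremum of the achievable numbers, with $\sup\emptyset=0$.
The constant $L$ in \eqref{rate} refers to maps $\PP_d\to\PP_{d'}$.

Such channels transfer procedures from $q$ to $p$.
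For example, let $\psi_N$ be randomized tests, or the class probabilities of classifiers, with uniformly bounded gradients.
Then $K_n\psi_N$ has the same mean as $\psi_N$, no larger variance and no larger Wasserstein covariance, up to $o(1)$ uniformly in $\theta$.

\section{Upper bounds on the conversion rate}\label{s3}

\begin{proposition}\label{up1}
Every achievable $\rho$ satisfies $\rho\le\Rl$.
\end{proposition}
\begin{proof}
Fix $\theta\in\Theta$, and put $\Delta_n=n^{-1/2}\sum_i s(x_i)$ and $\Delta'_N=N^{-1/2}\sum_i r(y_i)$.
Local asymptotic normality and uniform integrability of the likelihood ratios give
\[
\limsup_n\|p^n_{\theta+u/\sqrt n}-(1+u\cdot\Delta_n)p_\theta^n\|_1=O(|u|^2)\quad(u\to0).
\]
The same holds for $q^N_{\theta+u/\sqrt n}$, with $\sqrt\rho\,\Delta'_N$ in place of $\Delta_n$.
There is a nonempty open set of $u$ for which the segment $[\theta,\theta+u]$ lies in $\Theta$.
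For such $u$, apply \eqref{ach} at $\theta$ and $\theta+\varepsilon u/\sqrt n$, divide by $\varepsilon$, and let $\varepsilon\to0$ after $n\to\infty$.
We obtain
\begin{equation}\label{score}
\|K_n(u\cdot\Delta_n\,p_\theta^n)-\sqrt\rho\,u\cdot\Delta'_N\,q_\theta^N\|_1\to0 .
\end{equation}
By linearity, this holds for all $u$.

Let $0<t<1$, $h=(1-t+tA)^{-1}(u\cdot s)$ and $h_n=n^{-1/2}\sum_ih(x_i)$.
For bounded Lipschitz $\Phi$, under $p_\theta^n$,
\[
\E[\Phi\,u\cdot\Delta_n]=(1-t)\Cov(\Phi,h_n)+t\,\E[\nabla\Phi\cdot\nabla h_n].
\]
Since $(1-t)\Var h_n+t\E|\nabla h_n|^2=u^\top G_p(\theta,t)u$, it follows that
\[
2\E[\Phi\,u\cdot\Delta_n]-(1-t)\Var\Phi-t\,\E|\nabla\Phi|^2\le u^\top G_p(\theta,t)u .
\]
Take $\Phi=K_n\Psi$, where $\Psi=\chi\big(N^{-1/2}\sum_i(\psi(y_i)-q_\theta\psi)\big)$, $\psi\in C_c^\infty$ and $\chi\in C_b^1(\R)$.
By Jensen's inequality and stability, $\Var\Phi$ and $\E|\nabla\Phi|^2$ are at most the corresponding quantities for $\Psi$ under $K_np_\theta^n$.
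Both $\Psi$ and $|\nabla\Psi|$ are bounded uniformly in $N$, so \eqref{ach} and \eqref{score} allow us to compute all three terms under $q_\theta^N$.
Apply the central limit theorem, and then let $\chi(z)=\sqrt\rho\,M\tanh(z/M)$ with $M\to\infty$.
This yields
\[
\rho\left\{2q_\theta(\psi\,u\cdot r)-(1-t)\Var_\theta\psi-t\,q_\theta|\nabla\psi|^2\right\}\le u^\top G_p(\theta,t)u .
\]
Take the supremum over $\psi$. The cases $t=0,1$ follow by continuity.
\end{proof}

\begin{proposition}\label{up2}
Every achievable $\rho$ satisfies $\rho\le L^{-2}$.
\end{proposition}
\begin{proof}
For $\mu\in\PP_d$, let $F_n(\mu)$ be the average of the $N$ marginals of $K_n\mu^n$.
Convexity of $W^2$ and stability give
\[
W^2(F_n(\mu),F_n(\mu'))\le N^{-1}W^2(K_n\mu^n,K_n\mu'^n)\le (n/N)\,W^2(\mu,\mu').
\]
By \eqref{ach}, $F_n(p_\theta)\to q_\theta$ weakly.
For each $\mu$, the sequence $F_n(\mu)$ stays at bounded distance from a tight sequence, so it is tight.
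Let $F(\mu)$ be its weak limit along a fixed free ultrafilter.
Then $F(p_\theta)=q_\theta$.
By lower semicontinuity of the transport cost, $F$ takes values in $\PP_{d'}$ and is $\rho^{-1/2}$-Lipschitz.
\end{proof}

\section{Contractions between tangent spaces}\label{s4}

In this section and the next two, we fix $\rho$ and $\lambda$ with
\begin{equation}\label{lambda}
\max\{\Rl^{-1/2},L\}<\lambda<\rho^{-1/2},
\end{equation}
and work toward showing that $\rho$ is achievable.
Put $\delta(\mu)=\min_{\theta\in\Theta}W(\mu,p_\theta)$.

We first choose a pilot estimator.
Since $p$ is injective and its scores are linearly independent, compactness gives a vector $\varphi^0$ of finitely many $C_c^\infty$ functions such that $\theta\mapsto p_\theta\varphi^0$ embeds a neighborhood of $\Theta$.
Compose $\mu\mapsto\mu\varphi^0$ with a smooth compactly supported map that inverts this embedding near $\Theta$.
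The result is a Lipschitz map $\vartheta:\PP_d\to\R^m$ with $\vartheta(p_\theta)=\theta$ on $\Theta$.

The rest of the construction depends on a small number $\varepsilon>0$.
Constants denoted by $C_0$ depend only on the models, $\Theta$, $\rho$, $\lambda$ and $\vartheta$.
Constants denoted by $C$ may also depend on $\varepsilon$ and on the objects chosen for it.

The next lemma is proved in Appendix~\ref{appA}.
For $m=1$ it follows from Ameur's theorem on Hilbert couples \cite{Am}.

\begin{lemma}\label{matrix}
Let $\tilde A,\tilde A'$ be positive definite operators on finite-dimensional Euclidean spaces $E,E'$.
Suppose that linear maps $S:\R^m\to E$ and $S':\R^m\to E'$ satisfy
\[
S'^\top(1-t+t\tilde A')^{-1}S'\prec S^\top(1-t+t\tilde A)^{-1}S\qquad(0\le t\le1).
\]
Then there is a linear map $B:E\to E'$ with $BS=S'$, $\|B\|\le1$ and $\|\tilde A'^{-1/2}B\tilde A^{1/2}\|\le1$.
\end{lemma}

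\begin{lemma}\label{linear}
There are finitely many $\varphi_l\in C_c^\infty(\R^d)$, $j_l\in C_c^\infty(\R^{d'};\R^{d'})$ and smooth functions $\beta_l(\theta)$ with the following property.
For $\theta$ near $\Theta$, the operators
\[
B^F_\theta h=-\sum_l\beta_l(\theta)\,p_\theta(h\varphi_l)\,\frac{\dv j_l}{q_\theta},\qquad
B^W_\theta v=\sum_l\beta_l(\theta)\,p_\theta(v\cdot\nabla\varphi_l)\,\frac{j_l}{q_\theta},
\]
from $L^2_0(p_\theta)$ to $L^2_0(q_\theta)$ and from $L^2(p_\theta;\R^d)$ to $L^2(q_\theta;\R^{d'})$, satisfy
\begin{equation}\label{B}
\|B^F_\theta\|<\lambda,\quad\|B^W_\theta\|<\lambda,\quad
\|B^F_\theta s_a-r_a\|<\varepsilon,\quad\|B^W_\theta V_a-V'_a\|<\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
First fix $\theta\in\Theta$ and take $\beta_l=1$.
Let $\kappa>1$ and $I_i=(\kappa^{i-1},\kappa^i]$ for $|i|\le J$.
Let $P$ be the spectral projection of $A$ on $\bigcup_iI_i$, and let $E$ be the span of the vectors $1_{I_i}(A)s_a$.
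Let $\tilde A$ act on the $i$th block of $E$ as multiplication by $\kappa^i$, and let $S$ have columns $Ps_a$.
Define $P',E',\tilde A',S'$ in the same way from $A'$ and $r_a$.
For $h\in E$ and $h'\in E'$,
\begin{equation}\label{round}
\|\nabla h\|^2\le\langle h,\tilde Ah\rangle,\qquad
\|\nabla A'^{-1}h'\|^2\le\kappa\langle h',\tilde A'^{-1}h'\rangle .
\end{equation}
By \eqref{spec}, the two matrices in Lemma~\ref{matrix} tend to $G_q(\theta,t)$ and $G_p(\theta,t)$, uniformly in $t$, as $\kappa\to1$ and $\kappa^J\to\infty$.
Choose $\lambda'\in(\Rl^{-1/2},\lambda)$.
For $\kappa$ near $1$ and $J$ large, Lemma~\ref{matrix} applies to $S$ and $S'/\lambda'$.
Hence there is $B$ with $BS=S'$, $\|B\|\le\lambda'$ and $\|\tilde A'^{-1/2}B\tilde A^{1/2}\|\le\lambda'$.

Let $(\varphi_l)$ be an orthonormal basis of $E$, and put $j_l=q_\theta\nabla A'^{-1}B\varphi_l$.
Then $B^F_\theta$ is $B$ composed with the projection onto $E$.
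Also $B^W_\theta v=\nabla A'^{-1}Bh$ with $h=\sum_lp_\theta(v\cdot\nabla\varphi_l)\varphi_l$.
The first inequality in \eqref{round} gives $\|\tilde A^{-1/2}h\|\le\|v\|$ by duality, and the second then gives $\|B^W_\theta\|\le\sqrt\kappa\,\lambda'$.
Moreover $B^F_\theta s_a=P'r_a$ and $B^W_\theta V_a=\nabla A'^{-1}P'r_a$.
Thus \eqref{B} holds for suitable $\kappa$ and $J$.
By cutoff and mollification, we can approximate $\varphi_l$ in $H^1(p_\theta)$, and $j_l$ in the norm $(\int(|j|^2+|\dv j|^2)/q_\theta)^{1/2}$, by elements of $C_c^\infty$.
This preserves \eqref{B}.

With these functions fixed, \eqref{B} persists at nearby parameters.
Indeed, the operator norms are continuous functions of finite Gram matrices, and the third quantity is continuous because $r_a\sqrt{q_\theta}$ is continuous in $L^2$.
For the fourth, choose $\psi\in C_c^\infty$ with $\nabla\psi$ close to $V'_a$ at the given parameter.
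Use the triangle inequality and the continuity of $p_\theta(V_a\cdot\nabla\varphi_l)=\partial_a(p_\theta\varphi_l)$ and of
\[
\|V'_a-\nabla\psi\|^2=G_q(\theta,1)_{aa}-2\partial_a(q_\theta\psi)+q_\theta|\nabla\psi|^2 .
\]
The conditions \eqref{B} are convex in the operators, so a finite smooth partition of unity near $\Theta$ finishes the proof.
\end{proof}

We integrate these linear maps by setting, with $\vartheta=\vartheta(\mu)$,
\begin{equation}\label{H}
H(\mu)=q_\vartheta-\sum_l\beta_l(\vartheta)\,(\mu\varphi_l-p_\vartheta\varphi_l)\,\dv j_l .
\end{equation}
Note that $H(p_\theta)=q_\theta$ for $\theta\in\Theta$.

\begin{lemma}\label{local}
For small $\delta_0>0$, the map $H$ sends $\{\delta<\delta_0\}$ into $\PP_{d'}$, satisfies $q_\vartheta/2\le H\le2q_\vartheta$, and has speed at most $\lambda_1=\lambda+C_0\varepsilon$.
\end{lemma}
\begin{proof}
For each $\varphi\in C_c^\infty$ we have $|\mu\varphi-p_\vartheta\varphi|=O(\delta(\mu))$.
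Hence $H/q_\vartheta=1+O(\delta)$ uniformly, which gives the first two claims.

Let $\psi\in C_b^1$ and $c_l=\int\nabla\psi\cdot j_l$.
Then $|c_l|\le C\|\nabla\psi\|$, where the norm is that of $L^2(q_\vartheta)$.
The number $H(\mu)\psi$ is a $C^1$ function of $\mu\varphi^0$ and the $\mu\varphi_l$.
Linearizing it at $\mu$ and applying Lemma~\ref{dual} to the identity map, we bound $\lip(H\psi)(\mu)$ by the $L^2(\mu)$-norm of
\[
\sum_l\beta_lc_l\nabla\varphi_l
+\sum_a\Big\{\langle\nabla\psi,V'_a-B^W_\vartheta V_a\rangle
+\sum_l(\partial_a\beta_l)(\mu\varphi_l-p_\vartheta\varphi_l)c_l\Big\}\nabla\iota_a .
\]
Here $\iota_a$ is the linear combination of the components of $\varphi^0$ given by the derivative of the pilot, so $|\nabla\iota_a|\le C_0$.
The first sum is $(B_\vartheta^W)^*\nabla\psi$, and its $L^2(p_\vartheta)$-norm is at most $\lambda\|\nabla\psi\|$.
Replacing $p_\vartheta$ by $\mu$ changes the Gram matrix of the $\nabla\varphi_l$ by $O(\delta)$.
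Each expression in braces is at most $(\varepsilon+C\delta)\|\nabla\psi\|$ in absolute value.
Finally, $\|\nabla\psi\|^2=(1+O(\delta))H|\nabla\psi|^2$.
The claim follows for small $\delta_0$.
\end{proof}

\section{Lipschitz maps between Wasserstein spaces}\label{s5}

By \eqref{lambda}, there is a $\lambda$-Lipschitz map $F:\PP_d\to\PP_{d'}$ with $F(p_\theta)=q_\theta$ on $\Theta$.
We want to replace it by $H$ near the model.
Mixing two maps with a fixed weight preserves a bound on the speed.
Varying the weight costs a weighted $H^{-1}$ norm of $F-H$, as in \cite{Pe}, and this norm may be infinite.
We therefore first add a small amount of mass along paths joining $F$ to $H$.

This step needs a condition on the tails of the target.
Put $\langle y\rangle=(1+|y|^2)^{1/2}$.
For $0<c\le1/2$ and $0<\sigma\le1$, let $\mathcal B_\sigma(y)$ be the ball with center $(1-\sigma)y$ and radius $c\sigma\langle(1-\sigma)y\rangle$.
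We assume that, for some $c$ and $C$ and all $\theta$ near $\Theta$,
\begin{equation}\label{tail}
\langle y\rangle^{d'}q_\theta(y)\le C\,\langle y'\rangle^{d'}q_\theta(y')
\quad\text{whenever }y'\in\mathcal B_\sigma(y),\ 0<\sigma\le1 .
\end{equation}

The condition holds for \eqref{affine} with $f(z)=g(|z|)$ if $r^{d'}g(r)$ is eventually nonincreasing.
Indeed, for small $c$ and large $|y|$, the balls $\mathcal B_\sigma(y)$ lie inside the level ellipsoid through $y$, and bounded $y$ are handled by compactness.
This covers Gaussian and Student waveforms.
The condition is preserved by finite mixtures, and by multiplication with factors bounded above and away from zero.

Let $\omega(\eta)=\eta(1+\log(1/\eta))$.
The next lemma is proved in Appendix~\ref{appB}.

\begin{lemma}\label{smooth}
Under \eqref{tail}, there is a Markov kernel $T$ on $\R^{d'}$ with the following properties.
\begin{enumerate}
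\item[(i)] $T$ preserves $C_b^1$, $|\nabla T\psi|^2\le T|\nabla\psi|^2$, and $T(y)$ is supported in $\{y':|y'|\le|y|+1\}$.
\item[(ii)] $Tq_\theta\le Cq_\theta$ for $\theta$ near $\Theta$.
\item[(iii)] If $\nu,\nu'$ lie in a fixed bounded subset of $\PP_{d'}$ and $W(\nu,\nu')\le\eta\le1$, then
\[
|\nu\psi-\nu'\psi|\le C\omega(\eta)\big((T\nu+T\nu')|\nabla\psi|^2\big)^{1/2}\qquad(\psi\in C_b^1).
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{glue}
Under \eqref{tail}, there is a $(\lambda_1+2\varepsilon)$-Lipschitz map $\tilde F:\PP_d\to\PP_{d'}$ that equals $H$ on $\{\delta\le\delta_1\}$ for some $\delta_1>0$.
\end{proposition}
\begin{proof}
Decrease $\delta_0$ so that $\delta_0\le1$ and $2\lambda_1\delta_0\le1$.
On $\{\delta<\delta_0\}$ we have $TH\le CH$, by Lemmas~\ref{local} and \ref{smooth}.
Following a geodesic to a nearest point of the model shows that $W(F,H)\le2\lambda_1\delta$ there, and that both maps are bounded.

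For small $\kappa>0$, put $w_k=(1-\kappa)\kappa^{2k-1}$, so that $\sum_{k\ge1}w_kT^kH\le H/2$.
Define
\[
D=H+\sum_{k\ge1}w_kT^k(F-H).
\]
This is a probability measure, and
\begin{equation}\label{dom}
D\ge H/2,\qquad D\ge\sum_{k\ge1}w_kT^k(F+H).
\end{equation}
By (i), the maps $T^kF$ and $T^kH$ have speed at most $\lambda_1$.
The Cauchy--Schwarz inequality and \eqref{dom} then show that $D$ has speed at most $3\lambda_1$.
Its second moments are bounded independently of $\kappa$, again by (i).

Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\delta_0/3]$ and to $0$ beyond $2\delta_0/3$.
Let $\tilde D(\mu)$ be the image of $D(\mu)$ under $y\mapsto\chi(\delta(\mu))y$, and the point mass at $0$ where $\chi$ vanishes.
Then $\tilde D$ is Lipschitz on $\PP_d$, with a constant $C$ independent of $\kappa$.
Hence $F_1=(1-\kappa)F+\kappa\tilde D$ has speed at most $(\lambda^2+\kappa C^2)^{1/2}$.
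Fix $\kappa$ so that this is at most $\lambda_1+\varepsilon$.

On $\{\delta\le\delta_0/3\}$ we have
\[
F_1-H=(1-\kappa)\sum_{k\ge0}\kappa^{2k}T^k(F-H),\qquad
F_1\ge(1-\kappa)\kappa^{2k+2}\,T^{k+1}(F+H)\quad(k\ge0).
\]
Apply (iii) to the functions $T^k\psi$, and use (i).
Since $\sum_k\kappa^{2k}\kappa^{-k-1}<\infty$, we get
\begin{equation}\label{gap}
|F_1\psi-H\psi|\le C_1\,\omega(\delta)\,(F_1|\nabla\psi|^2)^{1/2}
\end{equation}
for some constant $C_1$.

The integral $\int_0 d\eta/\omega(\eta)$ diverges.
There is therefore a smooth function $\zeta$ with values in $[0,1]$, equal to $0$ on some interval $[0,\delta_1]$ and to $1$ beyond $\delta_0/4$, such that $2C_1\omega|\zeta'|\le\varepsilon$.
Set
\[
\tilde F=\zeta(\delta)^2F_1+(1-\zeta(\delta)^2)H .
\]
The function $\delta$ is $1$-Lipschitz, and $\zeta^2F_1\le\tilde F$.
By the product rule and \eqref{gap},
\[
\lip(\tilde F\psi)\le(\lambda_1+\varepsilon)(\tilde F|\nabla\psi|^2)^{1/2}+2\zeta|\zeta'|\,|F_1\psi-H\psi|
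\le(\lambda_1+2\varepsilon)(\tilde F|\nabla\psi|^2)^{1/2}.
\]
Lemma~\ref{dual} completes the proof.
\end{proof}

\section{Optimal conversion rate}\label{s6}

Drawing $N$ independent points from $\tilde F(\mu)$, where $\mu$ is the empirical distribution of the data, is a stable channel.
It is not accurate, because the fluctuation of $\mu$ is added to that of the new sample.
We remove the excess fluctuation by a correction whose Euclidean size stays bounded as $n\to\infty$.
Its effect on stability will be negligible.

\begin{theorem}\label{main}
Let $p$ and $q$ be regular models, and let $q$ satisfy \eqref{tail}. Then
\[
R=\min\{\Rl,\;L^{-2}\}.
\]
\end{theorem}
\begin{proof}
By Propositions~\ref{up1} and \ref{up2}, it suffices to show that the number $\rho$ in \eqref{lambda} is achievable.
For each small $\varepsilon$, we construct channels that are stable for large $n$ and whose error in \eqref{ach} is at most $C_0\varepsilon+o(1)$.
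A diagonal choice $\varepsilon=\varepsilon_n\to0$ then proves the theorem.
We take $\varepsilon$ so small that $(\lambda_1+2\varepsilon)\sqrt\rho<1$.

\emph{Step 1: the channel.}
Choose a basis of the span of the functions $\dv j_l$, say with $k$ elements, divide it by $q_\theta$, and orthonormalize in $L^2(q_\theta)$.
This gives an $\R^k$-valued function $e_\theta$ and a $d'\times k$ matrix field $U_\theta$ with
\[
\int e_\theta e_\theta^\top q_\theta\,dy=I,\qquad
e_\theta^\top=-\dv(q_\theta U_\theta)/q_\theta .
\]
Both are smooth in $(y,\theta)$ and vanish for $y$ outside a fixed compact set.
With $\varphi=(\varphi_l)$, there is a smooth matrix $M_\theta$ such that
\[
B^F_\theta h=e_\theta\cdot M_\theta\,p_\theta(h\varphi),\qquad
H(\mu)=\big(1+e_\vartheta\cdot M_\vartheta(\mu\varphi-p_\vartheta\varphi)\big)q_\vartheta .
\]
Since $\|B_\theta^F\|<\lambda$, the matrix
\[
\Gamma_\theta=\big(I-\rho M_\theta\Cov_\theta(\varphi)M_\theta^\top\big)^{1/2}
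\]
is smooth and satisfies $\Gamma_\theta^2\succeq(1-\rho\lambda^2)I$.

Given $x=(x_1,\dots,x_n)$, let $\mu$ be its empirical distribution, $\vartheta=\vartheta(\mu)$ and $\nu=\tilde F(\mu)$.
Draw $Y_1,\dots,Y_N$ from $\nu$ and $\xi$ from $\mathrm N(0,I_k)$, all independently.
Put
\[
Z=N^{-1/2}\sum_i\big(e_\vartheta(Y_i)-\nu e_\vartheta\big).
\]
Let $\alpha$ be the projection of $\Gamma_\vartheta\xi-Z$ onto the centered ball of radius $a_3$, a constant chosen in Step~4.
With $\chi$ as in the proof of Proposition~\ref{glue}, the output of $K_n$ is
\begin{equation}\label{out}
Y_i'=Y_i+N^{-1/2}\chi(\delta(\mu))\,U_\vartheta(Y_i)\,\alpha,\qquad i=1,\dots,N.
\end{equation}
Where $\chi$ vanishes, the output is simply $Y$.

\emph{Step 2: stability.}
Let $\tilde x$ be near $x$, and put $\eta=|x-\tilde x|/\sqrt n$, so that $W(\mu,\tilde\mu)\le\eta$.
Couple the pairs $(Y_i,\tilde Y_i)$ optimally and independently, and use the same $\xi$.
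Then $\E|Y_i-\tilde Y_i|^2\le(\lambda_1+2\varepsilon)^2\eta^2$.
The summands of $Z-\tilde Z$ are independent and centered, so
\[
\E|Z-\tilde Z|^2\le\E|e_\vartheta(Y_1)-e_{\tilde\vartheta}(\tilde Y_1)|^2\le C\eta^2 .
\]
Hence $\E|\alpha-\tilde\alpha|^2\le C\eta^2$.
Since $|\alpha|\le a_3$, the two correction terms in \eqref{out}, as vectors in $\R^{d'N}$, differ by at most $C\eta$ in $L^2$.
Therefore
\[
W(K_n(x),K_n(\tilde x))\le\big((\lambda_1+2\varepsilon)\sqrt N+C\big)\eta\le|x-\tilde x|
\]
for large $n$.
The bound extends to all pairs along segments.

\emph{Step 3: linearization.}
Let $x\sim p_\theta^n$ with $\theta\in\Theta$.
Let $\Omega_n$ be the event that $\delta(\mu)\le\delta_1$ and $\sqrt n\,|(\mu-p_\theta)(\varphi^0,\varphi)|\le a_2$.
We have $\E W(\mu,p_\theta)\to0$ uniformly on $\Theta$, because this expectation is $2$-Lipschitz in $p_\theta$ and the model is compact in $\PP_d$.
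Thus $\limsup_n\sup_\theta\Pr(\Omega_n^c)$ is arbitrarily small for large $a_2$.
Below, all terms $o(1)$ are uniform in $\theta\in\Theta$ and $x\in\Omega_n$.

On $\Omega_n$ we have $\nu=H(\mu)$ and $\chi=1$, and the vectors
\[
h=\sqrt N(\vartheta-\theta),\qquad b=\sqrt N M_\theta(\mu\varphi-p_\theta\varphi)
\]
are bounded. Also $\E|h|\le C_0$.
Put $\nu'=(1+e_\theta\cdot b/\sqrt N)q_\theta$.
Differentiability of $\sqrt{q_\theta}$ gives, in $L^2$,
\[
\sqrt N(\sqrt\nu-\sqrt{\nu'})=\tfrac12\sqrt{q_\theta}\sum_ah_a(r_a-B^F_\theta s_a)+o(1).
\]
By \eqref{B}, the norm of this function is at most $C_0\varepsilon|h|+o(1)$.
The usual Hellinger bound for product measures, and the Cauchy--Schwarz inequality applied to each unit direction in $\R^k$, give
\[
\|\nu^N-\nu'^N\|_1+\sqrt N\,|\nu e_\vartheta-\nu'e_\vartheta|\le C_0\varepsilon|h|+o(1).
\]
Replace $\nu$ by $\nu'$, both as the law of the $Y_i$ and in the centering of $Z$.
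The second change shifts the Gaussian vector $\Gamma_\vartheta\xi$, and $\|\Gamma_\vartheta^{-1}\|\le C_0$.
Hence the two changes alter the output law by at most $C_0\varepsilon|h|+o(1)$ in total variation.
Averaged over $\Omega_n$, the error is at most $C_0\varepsilon+o(1)$, with $C_0$ independent of $k$.
We make this replacement for the rest of the proof.

\emph{Step 4: the output density.}
Put $Z_\theta(y)=N^{-1/2}\sum_ie_\theta(y_i)$ and $\Phi_\alpha(y)=(y_i+N^{-1/2}U_\vartheta(y_i)\alpha)_i$.
For $|\alpha|\le a_3$ and large $N$, the map $\Phi_\alpha$ is a diffeomorphism.
For $y\in\R^{d'}$ and small $v\in\R^k$, let
\[
\ell(y,v,\theta')=\log\frac{q_\theta(y)}{q_\theta(y+U_{\theta'}(y)v)\,\det(I+\nabla(U_{\theta'}v)(y))}.
\]
At $(v,\theta')=(0,\theta)$, this function vanishes and has gradient $(e_\theta,0)$.
Differentiating $\int\exp(-\ell)\,q_\theta\,dy=1$ twice shows that its Hessian there has mean $\mathrm{diag}(I,0)$.
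Integration by parts shows that $(\nabla e_\theta)U_\theta$ has mean $I$.

Call $y'\in\R^{d'N}$ \emph{typical} if $|Z_\theta(y')|\le a_1$ and the empirical means of $(\nabla e_\theta)U_\theta$, $\partial_\theta e_\theta$, $e_\theta e_\theta^\top$ and this Hessian are within $N^{-1/4}$ of their means under $q_\theta$.
Choose $a_1$ so that the typical points have $q_\theta^N$-probability at least $1-\varepsilon-o(1)$.
Let $y'$ be typical, $z=Z_\theta(y')$, $|\alpha|\le a_3$ and $y=\Phi_\alpha^{-1}(y')$.
Since $|y_i-y_i'|\le CN^{-1/2}$, the four empirical means at $y$ are also within $o(1)$ of their expectations.
Taylor expansion now gives, uniformly,
\begin{align*}
Z_\theta(y)&=z-\alpha+o(1),&
\frac{\nu'^N(y)}{q_\theta^N(y)}&=\exp\Big(b\cdot Z_\theta(y)-\frac{|b|^2}2+o(1)\Big),\\
Z&=Z_\theta(y)-b+o(1),&
\frac{q_\theta^N(y)}{q_\theta^N(y')\det\nabla\Phi_\alpha(y)}&=\exp\Big(\alpha\cdot Z_\theta(y)+\frac{|\alpha|^2}2+o(1)\Big).
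\end{align*}

Let $\gamma$ and $\gamma_\theta$ be the densities of $\mathrm N(0,I_k)$ and $\mathrm N(0,\Gamma_\theta^2)$.
Given $Y=y$, the vector $\alpha$ has density $\gamma_\vartheta(\alpha+Z)$ inside the ball.
Changing variables from $y$ to $y'$, we find that the output density relative to $q_\theta^N$, at a typical point $y'$, is at least
\begin{equation}\label{dens}
\frac{\gamma_\theta(z-b)}{\gamma(z)}\int_{|\alpha|<a_3}\gamma(z-\alpha-b)\,d\alpha-o(1).
\end{equation}

The vector $b$ is a normalized sum of bounded independent centered variables, with covariance $I-\Gamma_\theta^2+o(1)$.
The central limit theorem gives $\E\gamma_\theta(z-b)\to\gamma(z)$, uniformly in $z$ and $\theta$.
Choose $a_2$ so large that $\E[\gamma_\theta(z-b);\Omega_n]\ge(1-\varepsilon)\gamma(z)$ for $|z|\le a_1$ and large $n$.
Then choose $a_3$ so large that the integral in \eqref{dens} is at least $1-\varepsilon$ for $|z|\le a_1$ and $x\in\Omega_n$.
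After averaging over $\Omega_n$, the output density is at least $(1-\varepsilon)^2-o(1)$ on the typical set.
Together with Step~3, this proves $\sup_\theta\|K_np_\theta^n-q_\theta^N\|_1\le C_0\varepsilon+o(1)$.
\end{proof}

The global term can be the smaller one.
Let $p_\theta=\mathrm N((\cos\theta,\sin\theta),I_2)$, $q_\theta=\mathrm N(\theta,1)$ and $\Theta=[-a,a]$ with $0<a<\pi$.
By \eqref{spec}, $G_p=G_q=1$ for all $\theta$ and $t$.
The endpoints of the arc give $L\ge a/\sin a$.
Conversely, the angle is an $(a/\sin a)$-Lipschitz function on the arc, and it extends to a function $h$ on $\R^2$ with the same constant.
The map $\mu\mapsto\mathrm N(h(\int x\,d\mu),1)$ shows that $L=a/\sin a$.
Thus $R=(\sin a/a)^2<1$, although all the information matrices agree.

\section{Conversion between elliptically symmetric waveforms}\label{s7}

We return to \eqref{affine}, with $\Lambda$ symmetric and positive definite.
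In this section a waveform is a smooth, positive, spherically symmetric density $f$ on $\R^d$ with identity covariance and $\E_f[(1+|z|^2)|\nabla\log f|^2]<\infty$.
By \cite[Theorem 1]{AM}, the fields $V_a$ are affine and do not depend on $f$.
The models are therefore regular and have the same Wasserstein information.
We write $G_f$ for their information matrices, $R(f\to f')$ for the conversion rate, and $\phi$ for the Gaussian waveform.

\begin{theorem}\label{ellip}
If the target model satisfies \eqref{tail}, then $R(f\to f')=\Rl\le1$. Moreover, the following hold for every $\Theta$.
\begin{enumerate}
\item[(a)] $R(f\to\phi)=1$ if and only if $\E_f|z|^4\le d(d+2)$.
\item[(b)] If the model with waveform $f$ satisfies \eqref{tail}, then
\[
R(\phi\to f)=\min\left\{\frac{d}{\E_f|\nabla\log f|^2},\ \frac{2d}{\Var_f(z\cdot\nabla\log f)}\right\},
\]
and this equals $1$ only for $f=\phi$.
\end{enumerate}
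\end{theorem}
\begin{proof}
Gelbrich \cite{Ge} showed that, among pairs of distributions with given means and covariances, $W$ is minimized by two elliptical distributions with a common waveform.
Consider the map that sends a measure with mean $\bm\mu$ and covariance $\Sigma$ to the law of $\bm\mu+\Sigma^{1/2}z$, where $z\sim f'$.
It is $1$-Lipschitz by Gelbrich's theorem, so $L\le1$.
Taking $t=1$ gives $\Rl\le1$.
Theorem~\ref{main} proves the first claim.

For the Gaussian model, the scores span the centered polynomials of degree at most two.
This space is invariant under $A$, which is an Ornstein--Uhlenbeck operator.

(a) Put $\kappa=\E_f|z|^4/(d(d+2))$.
For a symmetric matrix $Q$ and finite $\kappa$,
\begin{equation}\label{kurt}
\Var_f(z^\top Qz+v\cdot z)=2\kappa\tr Q^2+(\kappa-1)(\tr Q)^2+|v|^2 .
\end{equation}
The supremum in \eqref{G} can be taken over $H^1(p_\theta)$, with its first term written as $2\sum_au_a\,p_\theta(V_a\cdot\nabla\varphi)$.
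For the Gaussian model it is attained at a quadratic $\varphi$.
For this $\varphi$, the first and third terms do not depend on the waveform.
If $\kappa\le1$, the variance under $f$ is no larger, by \eqref{kurt}.
Hence $G_f\succeq G_\phi$ for all $\theta$ and $t$, and the rate is $1$.

Now let $1<\kappa\le\infty$.
Take the direction $u$ of dilation about $\bm\mu$, whose velocity field is $x-\bm\mu$.
Let $\pi$ be the spectral measure of $u\cdot s$ for $A$, and put $\tau=(1-t)/t$.
By \eqref{spec}, as $t\uparrow1$,
\[
\frac{u^\top G_f(\theta,1)u-t\,u^\top G_f(\theta,t)u}{\tau}
=\int\frac{d\pi(w)}{w(w+\tau)}\ \uparrow\ \|A^{-1}(u\cdot s)\|^2=\Var_\theta\frac{|x-\bm\mu|^2}2 ,
\]
where the limit is infinite if $\kappa=\infty$.
By \eqref{kurt}, the limit is strictly larger for $f$ than for $\phi$.
Since $G_f(\theta,1)=G_\phi(\theta,1)$, we get $u^\top G_f(\theta,t)u<u^\top G_\phi(\theta,t)u$ for $t<1$ near $1$.
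The rate is therefore less than $1$.

(b) Legendre duality in \eqref{G} gives
\[
v^\top G_f(\theta,t)^{-1}v=\inf\left\{(1-t)\Var_\theta\varphi+t\,p_\theta|\nabla\varphi|^2:\ \varphi\in C_c^\infty,\ \partial_\theta(p_\theta\varphi)=v\right\}.
\]
Thus $G_f^{-1}$ is concave in $t$.
By \eqref{spec} and the invariance noted above, $G_\phi^{-1}$ is affine in $t$.
So the inequality $\rho G_\phi^{-1}\preceq G_f^{-1}$ holds on $[0,1]$ as soon as it holds at both endpoints.
At $t=1$ it says that $\rho\le1$.

At $t=0$, the scores have the form $v\cdot\nabla\log f+\tr Q+z^\top Q\nabla\log f$ with $Q$ symmetric.
The parts coming from $v$, from multiples of $I$, and from traceless $Q$ are orthogonal.
Their Fisher information, divided by the Gaussian value, is respectively
\[
i_1=\frac{\E_f|\nabla\log f|^2}{d},\qquad
i_2=\frac{\Var_f(z\cdot\nabla\log f)}{2d},\qquad
i_3=\frac{\E_f(z\cdot\nabla\log f)^2}{d(d+2)}=\frac{2i_2+d}{d+2}.
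\]
Here we used $\E_f(z\cdot\nabla\log f)=-d$, and the third part is absent if $d=1$.
The same identity and the Cauchy--Schwarz inequality give $i_1\ge1$, with equality only for $f=\phi$.
Since $i_3\le\max\{1,i_2\}$, the rate is $1/\max\{i_1,i_2\}$.
\end{proof}

Part (a) shows that the intermediate values of $t$ are needed in Theorem~\ref{main}.
Start from a waveform with $1<\kappa<\infty$.
Multiply it by $1+\frac12\chi(|z|)\sin(k|z|)$, where $0\le\chi\le1$ is a nonzero smooth bump supported in $(0,\infty)$, and standardize it.
As $k\to\infty$, the kurtosis converges to its original value while $i_2\to\infty$.
For large $k$, this model has at least the Fisher information of the Gaussian model in every direction.
It also has the same Wasserstein information, and $L=1$.
Nevertheless, $R(f\to\phi)<1$.

\section{Conclusion}\label{s8}

We determined the rate at which one regular model can simulate another through channels that do not increase Wasserstein covariance.
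The formula gives an operational meaning to the Wasserstein and Hellinger--Kantorovich information matrices that is not tied to estimation.
It also shows that the only obstruction beyond these matrices is a Lipschitz extension problem between Wasserstein spaces.
Elliptical models with different waveforms are isometric in Wasserstein geometry, but they need not be interchangeable.
Only the Gaussian waveform can be produced from Gaussian data without loss, and kurtosis decides the reverse direction.

Several questions remain open.
The tail condition \eqref{tail} is used only in Lemma~\ref{smooth}(ii), and we do not know whether it can be removed.
We have not decided whether the rate $R$ itself is achievable, nor found the smallest error above it.
It would also be useful to treat the waveform as an unknown infinite-dimensional parameter.

\appendix

\section{Proof of Lemma~\ref{matrix}}\label{appA}

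We use the finite-dimensional case of Pontryagin's theorem \cite[Section 5.12]{GLR}.
It states that an operator which is self-adjoint for a nondegenerate Hermitian form with $k$ negative squares has a $k$-dimensional invariant subspace on which the form is nonpositive.

On the complexification of $E\oplus E'$, consider the Hermitian forms with matrices
\[
Q_t=\mathrm{diag}\big(1-t+t\tilde A,\ -(1-t+t\tilde A')\big)=(1-t)Q_0+tQ_1 .
\]
Define $\mathcal Su=(Su,-S'u)$ and $\mathcal K=\ker\mathcal S^*$.
The $Q_t$-orthogonal complement of $\mathcal K$ is the range of $Q_t^{-1}\mathcal S$.
The hypothesis says that $\mathcal S^*Q_t^{-1}\mathcal S\succ0$, so $Q_t$ is positive definite on this complement.
Hence the restriction of $Q_t$ to $\mathcal K$ is nondegenerate and has $\dim E'$ negative squares.

Define $X$ on $\mathcal K$ by $Q_1(v,w)=Q_0(Xv,w)$.
It is real and $Q_0$-self-adjoint, and $1-t+tX$ is invertible for $0\le t\le1$.
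Thus $X$ has no eigenvalue in $(-\infty,0]$.
Its principal square root $Y$ is then a real polynomial in $X$, so $Q_1(v,v)=Q_0(Yv,Yv)$.

Pontryagin's theorem gives an $X$-invariant subspace $\mathcal M\subset\mathcal K$ of dimension $\dim E'$ on which $Q_0\le0$.
It is also $Y$-invariant, so $Q_1\le0$ on $\mathcal M$.
Since $Q_0$ is positive definite on the first summand, $\mathcal M$ is a graph $\{(Dv',v')\}$ over the second.
The three properties of $\mathcal M$ now read
\[
S^*D=S'^*,\qquad\|D\|\le1,\qquad\|\tilde A^{1/2}D\tilde A'^{-1/2}\|\le1 .
\]
They are inherited by the entrywise real part of $D$, whose transpose is the required map $B$. \qed

\section{Proof of Lemma~\ref{smooth}}\label{appB}

The argument is a weighted version of the usual chaining of Poincar\'e inequalities along cones.
Let $T_\sigma(y)$ be the uniform distribution on $\mathcal B_\sigma(y)$, and put
\[
T=\int_0^1T_\sigma\,w(\sigma)\,d\sigma,\qquad w(\sigma)=\frac1{\sigma(1+\log(1/\sigma))^2}.
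\]
The weight $w$ has integral $1$.

(i) The kernel $T$ is an average of the smooth maps $y\mapsto(1-\sigma)y+c\sigma\langle(1-\sigma)y\rangle v$, where $|v|\le1$.
Each of them is $1$-Lipschitz and increases the norm by at most $1$.

(ii) We bound $T_\sigma q_\theta(y')$ uniformly in $\sigma<1$.
If $\sigma>1/2$ and $|y'|\le2$, it suffices to note that the kernel has a bounded density and that $q_\theta(y')$ is bounded below.
Otherwise, substitute $z=(1-\sigma)y$ in
\[
T_\sigma q_\theta(y')=\int_{\{y:\,y'\in\mathcal B_\sigma(y)\}}\frac{q_\theta(y)}{\mathrm{vol}\,\mathcal B_\sigma(y)}\,dy .
\]
On the domain of integration, $\langle z\rangle\asymp\langle y'\rangle$ and $\mathrm{vol}\,\mathcal B_\sigma(y)\asymp(\sigma\langle y'\rangle)^{d'}$.
The set of such $z$ has volume at most $C(\sigma\langle y'\rangle)^{d'}$.
Since $\sigma\le1/2$ or $|z|\ge1$, we also have $(1-\sigma)\langle y\rangle\asymp\langle y'\rangle$.
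Then \eqref{tail} gives $q_\theta(y)\le C(1-\sigma)^{d'}q_\theta(y')$.
The factor $(1-\sigma)^{d'}$ cancels the Jacobian, and (ii) follows.

(iii) Take $y\ne z$, and put $r=|y-z|$ and $M=\max\{\langle y\rangle,\langle z\rangle\}$.
We claim that
\begin{equation}\label{two}
|\psi(y)-\psi(z)|\le Cr\log(3+M/r)\,\mathcal E,\qquad
\mathcal E^2=T|\nabla\psi|^2(y)+T|\nabla\psi|^2(z).
\end{equation}
We have $|\partial_\sigma T_\sigma\psi(y)|\le3M\,T_\sigma|\nabla\psi|(y)$.
Integrating, and using the Cauchy--Schwarz inequality with weight $w$, we get
\begin{equation}\label{cone}
|T_\sigma\psi(y)-\psi(y)|\le CM\omega(\sigma)\,\mathcal E ,
\end{equation}
and likewise at $z$.
Put $\sigma_0=16r/(cM)$.
If $\sigma_0\ge1/4$, then \eqref{two} follows from \eqref{cone} with $\sigma=1$, because $T_1\psi$ is constant.

If $\sigma_0<1/4$, there is $\sigma\in[\sigma_0,2\sigma_0]$ with
\[
T_\sigma|\nabla\psi|^2(y)+T_\sigma|\nabla\psi|^2(z)\le C(1+\log(1/\sigma_0))^2\,\mathcal E^2 .
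\]
The larger of $\mathcal B_\sigma(y)$ and $\mathcal B_\sigma(z)$ has radius between $8r$ and $32r$.
Their centers and their radii differ by at most $r$, so their intersection fills a fixed fraction of each.
The Poincar\'e inequality on the two balls gives
\[
|T_\sigma\psi(y)-T_\sigma\psi(z)|\le Cr(1+\log(1/\sigma_0))\,\mathcal E .
\]
Together with \eqref{cone}, this proves \eqref{two}.

Finally, $r\log(3+M/r)\le r\log(3/\eta)+\eta M$ for $0<\eta\le1$.
Under an optimal coupling of $\nu$ and $\nu'$, the right side has $L^2$-norm at most $C\omega(\eta)$.
Integrating \eqref{two} and applying the Cauchy--Schwarz inequality gives (iii). \qed

\end{document}
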